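# How Long LoRA Resists Label Noise: Cube-Root Laws for Memorization Capacity and Memorization Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) tends to fit correct labels before corrupted ones. We determine when the corrupted labels are fitted, in a linearized model with Gaussian features, a low-rank target, and $n$ labels flipped at rate $\eta$. First, a rank-$r$ adapter of width $d$ can fit all labels if and only if $rd$ exceeds $\eta^{1/3}n$, up to constants. For small $\eta$ this is far more than the number of flips. Second, we follow cross-entropy gradient flow on both factors from random initialization into the memorization phase. The flow reduces to a core of fixed size and one memory variable per example. The memory variables learn at rate $\kappa=\alpha^2rd/n$, where $\alpha$ is the initialization scale. Third, we obtain the exact limiting fraction of flipped labels fitted at each time. For small $\eta$, memorization occurs at times of order $\kappa^{-1}\eta^{-1/3}\log(1/\eta)$, along a profile given by one scalar differential equation. It follows that comparing two ranks detects label noise even when neither adapter is short of capacity.

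## 1 Introduction

LoRA (Hu et al., 2022) adapts a frozen $d\times k$ weight matrix by adding a product $W=BA$, with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$. Fine-tuning sets often contain wrong labels. A practitioner who chooses a rank and a training budget therefore needs to know when those labels will be absorbed.

**The open question.** Steele (2026) proposed an account with three predictions. An adapter can fit $\eta n$ wrong labels once its degrees of freedom exceed $\eta n$. It starts to do so after a time that grows like $\log(1/\eta)$. The loss gap between two ranks exposes wrong labels because the smaller adapter cannot fit them. The supporting arguments are parameter counts and a linearization near initialization, and they do not follow training into the phase where memorization happens. We analyze that phase in a Gaussian model. The ordering of learning and memorization is confirmed, but all three predictions need correction.

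**Our contributions.**

1. **Memorization capacity (Theorem 1).** The threshold for fitting all labels is $rd\asymp\eta^{1/3}n$. Above it, the best memorizing adapter has clean error of order $\sqrt{\eta n/(rd)}$.
2. **Core and memory (Theorem 2).** Up to a vanishing error, LoRA training is a small factorized model plus one scalar per example.
3. **Temporal separation (Theorem 3).** The target is learned in logarithmic time. After that, the fraction of flipped labels fitted at time $t$ converges to $M_\eta(\kappa t)$, where the curve $M_\eta$ depends only on $\eta$.
4. **Memorization time (Theorem 4).** We compute the limit of $M_\eta$ as $\eta\to0$.
5. **Noise detection (Proposition 6).** Comparing two ranks is asymptotically the same as comparing two checkpoints of one adapter.

**Key finding.** In the limit of large dimension followed by small noise rate, half of the flipped labels are memorized at time
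$$t_{1/2}\approx0.14\cdot\frac{n}{\alpha^2rd}\cdot\frac{\log(1/\eta)}{\eta^{1/3}} .$$
Both cube roots come from the correctly labeled examples near the decision boundary, which a parameter count ignores.

## 2 Related Work

**Theory of LoRA.** We use the linearized model of Malladi et al. (2023) and Jang et al. (2024). Gradient descent on factorized matrix models has been analyzed for squared loss, with early stopping or with too few parameters to fit the noise (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Ding et al., 2022; Chen et al., 2026). Ma (2026) finds experimentally that counting parameters does not locate the rank at which LoRA interpolates. In those experiments, doubling the training budget halves the rank of peak risk, which is consistent with our dependence on $rt$.

**Learning with noisy labels.** Early learning has been proved for clustered data (Li et al., 2020) and for a linear model on a Gaussian mixture (Liu et al., 2020). Boncoraglio and Zdeborová (2026) study early stopping for kernel gradient flow. Montanari and Urbani (2025) derive a separation between learning and overfitting in wide two-layer networks by dynamical mean-field theory. To our knowledge, no earlier work gives a memorization curve for LoRA or the time scale $\eta^{-1/3}\log(1/\eta)$.

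**Memorization in high dimension.** Cover (1965) and Candès and Sur (2020) determine separability thresholds for linear classes. For such classes the exponent $1/3$ can be extracted from the variational formula of Candès and Sur. Theorem 1 establishes it for the nonconvex class of rank-$r$ matrices. Its error bound is a classification analogue of a bound of Muthukumar et al. (2020).

**Closest mechanisms.** Many weak features are known to act as slack variables (see Shamir, 2022), and Hu, Li and Yu (2020) add such variables by hand to resist label noise. Zhou and Ge (2023) design a sparse regression model whose quadratic branch learns the signal and whose linear branch fits the noise. Theorem 2 shows that the single product $BA$ splits in this way by itself. Our proofs borrow leave-one-out trajectories (Chen et al., 2019; Stöger and Zhu, 2024) and the Riccati solution of linear network dynamics (Fukumizu, 1998).

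## 3 Theoretical Framework

### 3.1 Problem Setup

The logit of an example is $\langle X,W\rangle$, where $X\in\mathbb R^{d\times k}$ stands for the gradient of the frozen network with respect to the adapted layer. The matrices $X_1,\dots,X_n$ have independent $N(0,1)$ entries. The target $W^*$ has fixed rank $q$ and fixed singular values $s_1\ge\dots\ge s_q>0$, with $\|W^*\|_F=1$. The observed label $\tilde y_i$ is $\operatorname{sign}\langle X_i,W^*\rangle$, flipped independently with probability $\eta\in(0,1/2)$. The *clean error* of $W$ is $\angle(W,W^*)/\pi$.

We let $d\to\infty$ with $k\asymp d$ and $r\le\min(d,k)$. "With high probability" (w.h.p.) means with probability tending to one.

Put $\tilde X_i=\tilde y_iX_i$. The *margin* of example $i$ is $z_i=\langle\tilde X_i,W\rangle$, and its label is *fitted* if $z_i>0$. The variable $x_i=\langle\tilde X_i,W^*\rangle$ is a half-normal variable, negated exactly when the label is flipped. Its mean is $\mu=(1-2\eta)\sqrt{2/\pi}$. The component of $\tilde X_i$ orthogonal to $W^*$ is standard Gaussian and independent of $x_i$.

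By rotation invariance, we take $W^*$ to have $S=\operatorname{diag}(s_j)$ as its upper left $q\times q$ block. We call this block the *core*. The cores of $\tilde X_i$ and $W$ are denoted $G_i$ and $w$. Blocks are identified with their zero-padded versions.

Training is gradient flow in $(B,A)$ on $\frac1n\sum_i\ell(z_i)$, where $\ell(z)=\log(1+e^{-z})$. It starts from $B=0$ and $A=A^0$, with independent $N(0,\alpha^2/k)$ entries. Define
$$p(z)=-\ell'(z)=\frac1{1+e^z},\qquad \kappa=\frac{\alpha^2rd}{n},\qquad \delta=\sqrt{\frac dn}+\alpha,\qquad \varepsilon=\frac{\alpha^2r}{k},\qquad L=\log\frac1\varepsilon .$$
On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$ and its norm $\|\cdot\|_n$. An unmarked matrix norm is the operator norm.

**Assumption 1 (Scales).** We have $r\to\infty$, $n\le dk$, $\alpha\ge1/d$ and $\kappa\le1$. The time horizon $T\ge\log d$ satisfies $\delta T^K\to0$, where $K$ is a sufficiently large absolute constant.

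**Assumption 2 (Conditioning).** With $\varsigma=(r/k)^{(1-s_q/s_1)/2}$, we have $\delta T^K/\varsigma\to0$.

We write $a\lesssim b$ for $a\le CT^{C'}b$, with $C$ a constant and $C'$ an absolute exponent.

**Remark (Scope).** Assumption 1 allows $n/d$ and $r$ to be as small as powers of $\log d$. Assumption 2 adds nothing if the target has rank one, if its singular values are equal, or if $r\asymp k$. A multiplier $\gamma$ in front of $BA$ replaces $\alpha^2$ by $\gamma\alpha^2$ and speeds up time by $\gamma$. Comparisons between ranks keep $\alpha$ and $\gamma$ fixed.

### 3.2 Theorem 1: Memorization Capacity

A matrix *memorizes* the data if it fits all $n$ labels. The first theorem needs neither assumption.

**Theorem 1.** *Let $r\ge2q$, and let $\eta$ vary with $d$ subject to $\eta n\to\infty$. There are constants $c,C>0$, independent of $\eta$, such that w.h.p.:*

1. *If $rd\le c\,\eta^{1/3}n$, no matrix of rank at most $r$ memorizes the data.*
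2. *If $rd\ge C\eta^{1/3}n$, some matrix of rank at most $r$ does. The least clean error among such matrices lies between $c\sqrt{\eta n/(rd)}$ and $C\sqrt{\eta n/(rd)}$.*

*Proof sketch.* Fitting the flipped labels requires an angle of order at least $\sqrt{\eta n/(rd)}$ from the target. Fitting the labels near the boundary allows an angle of order at most $rd/n$. Appendix A.1 has the complete proof.

**Interpretation.** Memorization costs about $\eta^{-2/3}$ parameters per flipped label. At the threshold it forces a clean error of order $\eta^{1/3}$, much larger than the noise rate. Past the threshold, more rank reduces this unavoidable error.

### 3.3 Theorem 2: Core and Memory

Split the rows of $B$ into $B_1,B_2$ and the columns of $A$ into $A_1,A_2$, where the index 1 denotes the first $q$. Set
$$Y=\begin{pmatrix}B\\A^\top\end{pmatrix},\qquad Y_j=\begin{pmatrix}B_j\\A_j^\top\end{pmatrix},\qquad \widehat R=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}\quad\text{for any matrix }R .$$
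For a path $w(\cdot)$ of $q\times q$ matrices, define *memory variables* $m_i^w$ by
$$\dot m_i^w=\kappa\,p(z_i^w),\qquad z_i^w=\langle G_i,w\rangle+m_i^w,\qquad m_i^w(0)=0,$$
and put $H^w=\frac1n\sum_ip(z_i^w)G_i$.

**Theorem 2.** *Under Assumption 1, let $w(t)$ be the core of the trained adapter $W(t)$. W.h.p., for all $t\le T$,*
$$\|W-w\|_F\lesssim\delta,\qquad \|z-z^w\|_n\lesssim\delta,\qquad \|\dot Y_1-\widehat{H^w}Y_1\|_F\lesssim\delta\sup_{s\le t}\|Y_1(s)\|_F .$$

*Proof sketch.* Outside the core, the training kernel is close to $\kappa I$ apart from two cross terms. These terms are not small, but convexity of $\ell$ makes them dissipative. The last bound compares the flow with one in which the core rows and columns are deleted. See Appendix A.2.

**Interpretation.** The part of $W$ outside the core has almost no effect on a fresh example. On training example $i$ it contributes $m_i^w$, which can be large enough to overturn the prediction of the core. The rank controls how fast this happens.

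### 3.4 Theorem 3: Temporal Separation

When $\kappa$ is small, the core stays in equilibrium with the slowly changing memory. Let $x$ have the law of $x_i$. The limiting system, for a scalar $\beta(\tau)$ and a function $m(\tau,x)$, is
$$\partial_\tau m=p(\zeta),\qquad \mathbb E[x\,p(\zeta)]=0,\qquad \zeta(\tau,x)=\beta(\tau)x+m(\tau,x),\qquad m(0,\cdot)=0. \tag{1}$$
Define the *memorization curve*
$$M_\eta(\tau)=\mathbb P\big(\zeta(\tau,x)>0\mid x<0\big).$$
Lemma 7 shows that (1) has a unique solution, with $\beta>0$, $M_\eta(0)=0$ and $M_\eta(\infty)=1$.

**Theorem 3.** *Fix $\eta$ and put $t_{\rm learn}=L/(\mu s_q)$. Suppose that Assumptions 1 and 2 hold, $\kappa L\to0$, $\kappa T=O(1)$ and $T\ge2t_{\rm learn}$. For each fixed $\nu\in(0,1)$, the following limits hold in probability, uniformly in $t$.*

1. *For $t\le(1-\nu)L/(\mu s_1)$, we have $\|W(t)\|_F\to0$.*
2. *For $(1+\nu)t_{\rm learn}\le t\le T$,*
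$$\|W(t)-\beta(\kappa t)W^*\|_F\to0,\qquad \frac1n\sum_i\big(z_i(t)-\zeta(\kappa t,x_i)\big)^2\to0 .$$

*In particular, let $t$ lie in the second range with $\kappa t\to\tau\ge0$. Then the clean error tends to $0$, the fraction of correct labels fitted tends to $1$, and the fraction of flipped labels fitted tends to $M_\eta(\tau)$.*

*Proof sketch.* The core grows exponentially until it has rank $q$, which we prove with a Riccati equation. From then on it tracks the minimizer of a slowly varying convex function. See Appendix A.3.

**Implications.** Throughout the window $2t_{\rm learn}\le t\ll n/(\alpha^2rd)$, the adapter fits almost all correct labels and almost no flipped ones. Halving the rank doubles the memorization time and leaves the learning time unchanged to leading order. Without a small $\kappa$, or without the factorization, the separation disappears.

**Proposition 5.** *Fix $\eta$ and $\tau>0$, and define $m_0(\tau)$ by $m_0+e^{m_0}=1+\tau$. In both cases below, $\frac1n\sum_i(z_i-m_0(\tau))^2\to0$ in probability, so correct and flipped labels are fitted together.*

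1. *LoRA under Assumption 1 with $\kappa L\to\infty$, at time $\tau/\kappa\le T$.*
2. *Full fine-tuning (gradient flow in $W$ from $0$) with $n=o(dk)$, at time $\tau n/(dk)$. Here the clean error also tends to $1/2$, uniformly over positive times.*

### 3.5 Theorem 4: Memorization Time

**Theorem 4.** *Let $\theta=\frac13\eta^{-1/3}\log(1/\eta)$, and let $v$ solve*
$$v'(u)=6\,e^{-u^2v(u)/2},\qquad v(0)=0 .$$
*For every $u>0$, as $\eta\to0$,*
$$M_\eta(\theta u)\to M_*(u):=\mathbb P\Big(|N(0,1)|<u\sqrt{v(u)}\Big),\qquad \frac{\beta(\theta u)}{\theta}\to\frac1{\sqrt{v(u)}} .$$

*Proof sketch.* System (1) conserves $\mathbb E[xm]=0$. Correct examples near the boundary have $m\approx(\log\tau-\beta x)_+$ and contribute about $\log^3\tau/\beta^2$. Flipped examples have $m\approx\tau$ and contribute about $-\eta\tau$. They are fitted when $\tau\approx\beta$, which gives $\eta\tau^3\approx\log^3\tau$. See Appendix A.4.

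**Interpretation.** The memorization time grows polynomially in $1/\eta$. Solving $M_*(u)=1/2$ gives $u\approx0.43$, and hence the formula in the introduction. Since $v$ is increasing, the weight $\beta$ on the true rule falls while the noise is being absorbed.

## 4 Rank Discrepancy Is a Difference in Training Time

The RACT procedure of Steele (2026) trains adapters of ranks $r_{\rm lo}<r_{\rm hi}$. It flags example $i$ when $d_i=\ell(z_i^{\rm hi})-\ell(z_i^{\rm lo})$ falls below a negative threshold. We use the threshold $-\log2$.

**Proposition 6.** *Suppose both adapters satisfy Theorem 3. Let $t$ lie in its second range for both, with $\kappa_{\rm lo}t\to\tau_{\rm lo}$ and $\kappa_{\rm hi}t\to\tau_{\rm hi}$, where $0<\tau_{\rm lo}<\tau_{\rm hi}$.*

1. *Up to $o(1)$ in $\|\cdot\|_n$, the vector $(d_i)$ is the change in the losses of the high-rank adapter between times $t\tau_{\rm lo}/\tau_{\rm hi}$ and $t$.*
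2. *RACT flags $o(n)$ correct labels. So does the single-adapter rule $z_i^{\rm lo}<0$. That rule flags every example that RACT flags, and its recall tends to $1-M_\eta(\tau_{\rm lo})$.*
3. *If $\tau_{\rm lo}=\theta u$ and $\tau_{\rm hi}=\theta u'$ with fixed $u<u'$, the limiting recall of RACT tends to $1-M_*(u)$ as $\eta\to0$.*

The proof is in Appendix A.5. At small noise rates, any fixed rank ratio above one therefore gives nearly perfect detection at a suitable time. Here $r_{\rm lo}d/n=\kappa_{\rm lo}/\alpha^2\to\infty$, so by Theorem 1 both adapters could memorize every label. Detection works because they memorize at different speeds. Part 1 supplies the single-adapter variant that Steele lists as future work.

## 5 Limitations

The features are isotropic Gaussian, the frozen logit is zero, the labels are binary, and the optimizer is gradient flow. The failure of full fine-tuning in Proposition 5 depends on isotropy. With real pretrained features, it can outperform interpolating adapters (Ma, 2026).

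Assumption 1 limits the horizon to a small power of $1/\delta$, so the dynamical results do not describe memorization at ranks near the capacity threshold. We do not know whether Assumption 2 is necessary. Theorem 4 is a leading-order statement and may be inaccurate at moderate $\eta$. We report no experiments.

## 6 Conclusion

In this model LoRA resists label noise in two ways. Below $rd\asymp\eta^{1/3}n$ it cannot fit all labels. Far above that threshold it can, but in the regime of Theorem 3 it learns the target first. The wrong labels follow only after a time of order $\frac{n}{\alpha^2rd}\,\eta^{-1/3}\log(1/\eta)$, and this delay is enough for noise detection. Anisotropic features, multiclass noise and adaptive optimizers are natural next cases.

## A Extended Proofs

Constants $c,C$ may change from line to line, and estimates on random quantities hold w.h.p. We write $a_-=\max(-a,0)$, and $\|\cdot\|_*$ for the nuclear norm.

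### A.1 Complete Proof of Theorem 1

Both signs occur among the $x_i$, so a memorizing matrix is not a multiple of $W^*$. After scaling, write it as $hW^*+Z$ with $Z\perp W^*$ and $\|Z\|_F=1$. Then $Z$ has rank at most $2r$, so $\|Z\|_*\le\sqrt{2r}$. The margins are $hx_i+\langle\Xi_i,Z\rangle$, where the $\Xi_i$ are standard Gaussian matrices independent of $(x_i)$. For a set $I$ determined by $(x_i)$, we have $\|\sum_{i\in I}\Xi_i\|\le C\sqrt{|I|d}$.

**Step 1: Upper bound on $|h|$.** If $h>0$, sum the margins over the flipped examples. This gives $0<-ch\eta n+C\sqrt{\eta n\,rd}$. If $h<0$, summing over the correct examples gives $0<-c|h|n+C\sqrt{n\,rd}$. In both cases,
$$|h|\le C\sqrt{rd/(\eta n)}. \tag{2}$$
The angle to $W^*$ is $\operatorname{arccot}h$, so (2) proves the lower bound on the error in part 2.

**Step 2: Lower bound on $|h|$.** Let $N=\lceil C_1rd\rceil$, with $C_1$ a large constant. Under the hypothesis of part 1 we have $N\le n/2$. Let $I$ index the $N$ smallest values of $|x_i|$. These values are at most $CN/n$.

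Symmetrization, contraction and Gaussian concentration give, uniformly over $\|Z\|_F=1$ and $\|Z\|_*\le\sqrt{2r}$,
$$\sum_{i\in I}\langle\Xi_i,Z\rangle_-\ge\frac N{\sqrt{2\pi}}-C\sqrt{Nrd}\ge\frac N4 .$$
A positive margin forces $\langle\Xi_i,Z\rangle_-\le|hx_i|$. Hence $|h|\ge cn/(rd)$. Together with (2), this gives $(rd)^3\ge c\eta n^3$, which proves part 1.

**Step 3: Construction.** Now let $Z$ range over matrices supported on rows $q+1,\dots,r$. This space has dimension $D=(r-q)k$, and $hW^*+Z$ has rank at most $r$. Restrict the $\Xi_i$ to this space. By the minimax theorem, some $Z$ with $\|Z\|_F\le1$ makes every margin positive provided that
$$\Psi=\min_{\pi\ge0,\ \|\pi\|_2=1}\Big(h\sum_i\pi_ix_i+\Big\|\sum_i\pi_i\Xi_i\Big\|_F\Big)>0 .$$

Gordon's (1985) comparison says that the expected min-max of $\sum_i\pi_i\langle\Xi_i,Z\rangle+\psi(\pi)$ over unit vectors $\pi,Z$ is at least that of $\langle g,\pi\rangle+\langle g',Z\rangle+\psi(\pi)$. Here $g,g'$ are independent standard Gaussian vectors and $\psi$ is deterministic. Conditionally on $(x_i)$, this gives
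$$\mathbb E\Psi\ge\sqrt{D-1}-\Big(\sum_i\mathbb E(g_i+hx_i)_-^2\Big)^{1/2}\ge\sqrt{D-1}-\Big(\sum_{x_i>0}e^{-h^2x_i^2/2}+\sum_{x_i<0}(1+h^2x_i^2)\Big)^{1/2}.$$

Take $h=\sqrt{D/(32\eta n)}$. In part 2 we may assume $D\ge32\eta^{1/3}n$, so $h\ge\eta^{-1/3}$. The first sum has mean and variance at most $n/h\le D/32$. The second sum is $(1+o(1))\eta n(1+h^2)\le D/8$. Thus $\mathbb E\Psi\ge\sqrt{D-1}-\sqrt D/2$.

Since $\Psi$ is 1-Lipschitz in $(\Xi_i)$, it is positive w.h.p. The resulting angle is at most $1/h$. ∎

### A.2 Complete Proof of Theorem 2

Let $\mathcal X(Z)_i=\langle\tilde X_i,Z\rangle$ and $\mathcal N(Z)_i=\langle\tilde X_i-G_i,Z\rangle$, with adjoints taken for $\langle\cdot,\cdot\rangle_n$. Write $p=p(z)$, $p^w=p(z^w)$, $R=\mathcal X^*p$ and $E=\mathcal N^*p$. Thus $E$ is $R$ with its core removed. The flow is
$$\dot B=RA^\top,\qquad \dot A=B^\top R,\qquad\text{that is,}\qquad\dot Y=\widehat RY .$$
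Since $p(\cdot)$ is decreasing and 1-Lipschitz, for all vectors $z,z',e$,
$$\langle p(z)-p(z'),\,z-z'-e\rangle_n\le\tfrac14\|e\|_n^2. \tag{3}$$

**Step 1: Gaussian estimates.**

(G1) For all $Z$, both $\|\mathcal X(Z)\|_n$ and $\|\mathcal N(Z)\|_n$ are at most $C(\|Z\|_F+\sqrt{d/n}\,\|Z\|_*)$.

Indeed, $\|\mathcal X(Z)\|_n\le2\|Z\|_F$ for all $Z$ of rank at most $cn/d$ (Candès and Plan, 2011, Theorem 2.3). Cut the singular value decomposition of a general $Z$ into consecutive blocks of that rank. For $\mathcal N$, subtract the core. By duality, $\|\mathcal X^*u\|$ and $\|\mathcal N^*u\|$ are at most $C\|u\|_n$.

(G2) Standard Gaussian bounds give $\|A^0\|\le C\alpha$, $\ A_1^{0\top}A_1^0=\varepsilon(I+o(1))$ and $\|A_2^0\|_F^2=\alpha^2r(1+O(\delta))$. The last bound uses $\delta\ge cd^{-1/2}$.

(G3) Let $\mathcal K(Z)=\mathcal N(ZA_2^0)$ for $Z\in\mathbb R^{(d-q)\times r}$. Then $\|\mathcal K\mathcal K^*-\kappa I\|\le C\delta$.

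Indeed, $n\mathcal K\mathcal K^*$ is the Gram matrix of $n$ independent Gaussian vectors with covariance $\Sigma=I_{d-q}\otimes A_2^0A_2^{0\top}$. Bernstein's inequality on a net of the sphere puts it within $C(\sqrt n\|\Sigma\|_F+n\|\Sigma\|)\le Cn\alpha$ of $(\operatorname{tr}\Sigma)I$. Now apply (G2).

(G4) For every $CT$-Lipschitz path $w$ with $w(0)=0$ and every $t\le T$, we have $\|\mathcal N^*p^w(t)\|\lesssim\delta$.

For a fixed path and time, $p^w(t)\in[0,1]^n$ is independent of $\mathcal N$. The norm is therefore at most $C\sqrt{d/n}$ with probability $1-e^{-d}$. Comparison of scalar differential equations gives
$$|m_i^w(t)-m_i^{w'}(t)|\le\|G_i\|_F\sup_{s\le t}\|w(s)-w'(s)\|_F. \tag{4}$$
Also, $p^w$ has Lipschitz constant $\lesssim1$ in $t$. The pairs of a path and a time have a $\delta$-net of size $\exp(CT^2/\delta)=e^{o(d)}$. A union bound and (G1) prove the claim.

The loss starts at $\log2$, so $\int\|\dot Y\|_F^2\le1$. Hence $\|B\|_F$ and $\|A\|$ are at most $C\sqrt T$. Since $\|R\|\le C$, the trained core is $CT$-Lipschitz, and (G4) applies to it.

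**Step 2: Decomposition of the margins.** Put $\gamma=\delta^{2/3}$, and work up to the first time at which $\|E\|=\gamma$. This time is positive by (G4). Let $D=A_2-A_2^0$. With integrals taken over $[0,t]$,
$$B_2=\int(E_{21}A_1^\top+E_{22}A_2^\top),\qquad D=\int(B_1^\top E_{12}+B_2^\top E_{22}).$$
Therefore $\|B_2\|$, $\|D\|_F$ and $\|A_2\|$ are all $\lesssim\gamma$. Write $\approx$ for equality up to an error $\lesssim\delta$ in $\|\cdot\|_n$. We treat the three blocks of $W$ outside the core in turn.

First,
$$\mathcal N(B_2A_2)=\mathcal K\mathcal K^*\!\int p+\mathcal N\Big(\int E_{21}A_1^\top A_2^0\Big)+\mathcal K\Big(\int E_{22}D^\top\Big)+\mathcal N(B_2D).$$
The second term is $\lesssim\gamma\alpha$ by (G1), because its integrand has rank at most $q$. The third is $\lesssim\gamma^2$ by (G3). The fourth is at most $C(\|B_2\|+\delta\|B_2\|_F)\|D\|_F\lesssim\gamma^2$. So $\mathcal N(B_2A_2)\approx\kappa\int p$.

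For the other two blocks, put $u=p-p^w$ and
$$U=\int(\mathcal N^*u)_{21}A_1^\top,\qquad V=\int B_1^\top(\mathcal N^*u)_{12}.$$
By (G4), both $\|B_2-U\|$ and $\|A_2-V\|$ are $\lesssim\delta+\gamma^2\lesssim\delta$. Since $A_1$ and $B_1$ have rank at most $q$, (G1) gives $\mathcal N(B_2A_1)\approx\mathcal N(UA_1)$ and $\mathcal N(B_1A_2)\approx\mathcal N(B_1V)$.

As $m^w=\kappa\int p^w$, we conclude that
$$z-z^w=\kappa\int u+\mathcal N(UA_1)+\mathcal N(B_1V)+e,\qquad\|e\|_n\lesssim\delta. \tag{5}$$

**Step 3: Energy estimate.** Let $Q=\kappa\|\int u\|_n^2+\|U\|_F^2+\|V\|_F^2$. By (5) and (3),
$$\tfrac12\dot Q=\Big\langle u,\ \kappa\!\int u+\mathcal N(UA_1)+\mathcal N(B_1V)\Big\rangle_n=\langle u,\,z-z^w-e\rangle_n\lesssim\delta^2 .$$
So $Q\lesssim\delta^2$, and (5) gives $\|z-z^w\|_n\lesssim\delta$. By (G1) and (G4), $\|E\|\lesssim\delta$.

For $K$ large this bound is $o(\gamma)$, so the stopping time is not reached on $[0,T]$. Repeating the first bounds of Step 2 with the improved estimate gives
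$$\|E\|\lesssim\delta,\qquad\|Y_2\|\lesssim\delta. \tag{6}$$
Finally, $\|W-w\|_F\le\|B\|_F\|A_2\|+\|B_2\|\|A_1\|_F\lesssim\delta$.

**Step 4: The core equation.** Let $y(t)=\sup_{s\le t}\|Y_1(s)\|_F$, so that $y\ge c\sqrt\varepsilon$. We have
$$\dot B_1=R_{11}A_1^\top+E_{12}A_2^\top,\qquad \dot A_1=B_1^\top R_{11}+B_2^\top E_{21},$$
and $\|R_{11}-H^w\|\lesssim\delta$. It remains to show
$$\|E_{12}A_2^\top\|_F+\|B_2^\top E_{21}\|_F\lesssim\delta y. \tag{7}$$

Let $Y'$, with factors $B',A'$, be the gradient flow started at $Y_2(0)$ that uses only the blocks $(\tilde X_i)_{22}$. Let $z'$ be its margins, $p'=p(z')$ and $E'=\mathcal N^*p'$. Steps 2 and 3, with $A_1$ and $B_1$ set to zero, give $\|E'_{22}\|\lesssim\delta$. Consequently $\|Y'\|\le C\alpha$ and $\|Y'\|_F\le C\alpha\sqrt r$.

The pair $(Y',p')$ is independent of the blocks $(\tilde X_i)_{12}$ and $(\tilde X_i)_{21}$. Conditionally on this pair, $E'_{12}A'^\top$ and $B'^\top E'_{21}$ are centered Gaussian. Their expected squared Frobenius norms are at most $q\|Y'\|_F^2/n\le C\delta^2\varepsilon$. Both have Lipschitz constant at most $d^C$ in time. A union bound over a polynomially fine time grid shows that both have Frobenius norm $\lesssim\delta\sqrt\varepsilon$ throughout $[0,T]$.

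Now put $\Delta=Y_2-Y'$ and $\bar Y=(Y_2+Y')/2$. Then
$$\dot\Delta=\tfrac12\big(\widehat E_{22}+\widehat E'_{22}\big)\Delta+\big(\widehat E_{22}-\widehat E'_{22}\big)\bar Y+f,\qquad\|f\|_F\lesssim\delta y .$$
We use the identity $B_2A_2-B'A'=(B_2-B')\bar A+\bar B(A_2-A')$. With $e=\mathcal X(W-B_2A_2)$, it gives
$$\big\langle\Delta,(\widehat E_{22}-\widehat E'_{22})\bar Y\big\rangle=\langle p-p',\,z-z'-e\rangle_n .$$
Since $\|e\|_n\lesssim y$, inequality (3) bounds the right side by $\lesssim y^2$. Gronwall's inequality, at a rate $\lesssim\delta$, then gives $\|\Delta\|_F\lesssim y$.

The same identity and (G1) give
$$\|p-p'\|_n\le\|e\|_n+C\big(\|\bar Y\|+\sqrt{d/n}\,\|\bar Y\|_F\big)\|\Delta\|_F\lesssim y,$$
where we used $\sqrt{d/n}\cdot\alpha\sqrt r=\sqrt\kappa\le1$. Therefore
$$\|E_{12}A_2^\top-E'_{12}A'^\top\|_F\le\|E\|\|\Delta\|_F+C\|p-p'\|_n\|Y'\|\lesssim\delta y .$$
The same bound holds for $B_2^\top E_{21}-B'^\top E'_{21}$. This proves (7). ∎

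### A.3 Complete Proof of Theorem 3

**Lemma 7.** *System (1) has a unique solution for all $\tau\ge0$. It satisfies $0\le m\le\tau$ and $\beta>0$. For each $\tau$, the function $\zeta(\tau,\cdot)$ is analytic and $\mathbb P(\zeta(\tau,x)=0)=0$. Moreover $M_\eta(0)=0$, and $M_\eta(\tau)\to1$ as $\tau\to\infty$.*

*Proof.* For bounded $m$, the constraint says that $\beta$ minimizes $\mathbb E\,\ell(\beta x+m)$. This function is coercive, because $x$ takes both signs, and it is strongly convex on bounded sets. So $\beta$ is locally Lipschitz in $m\in L^\infty$. Picard's theorem and $0<p<1$ give a unique global solution with $0\le m\le\tau$.

We have $\beta(0)>0$ because $\mu>0$. Suppose that $\beta$ first vanishes at $\tau$. By comparison, $m(\tau,x)\le m_0(\tau)$ for $x>0$, and $m(\tau,x)\ge m_0(\tau)$ for $x<0$. Then $\mathbb E[xp(\zeta)]\ge\mu p(m_0)>0$, which contradicts (1).

Analyticity follows from analytic dependence of the equation on the parameter $x$. Since $\zeta>0$ for $x>0$, its zeros are isolated. Also $M_\eta(0)=0$, because $\zeta(0,x)=\beta(0)x$.

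Finally, $m$ follows the $L^2$ gradient flow of the convex function $\Phi(m)=\min_\beta\mathbb E\,\ell(\beta x+m)$. Hence $\Phi(m(\tau))\le\Phi(m')+\|m'\|_{L^2}^2/(2\tau)$ for every bounded $m'$. Taking $m'\equiv\log\tau$ shows that $\Phi(m(\tau))\to0$, and so $M_\eta(\tau)\to1$. ∎

In the proof of the theorem, all $o(1)$ terms are uniform in time.

**Step 1: An inequality for the core.** The loss is at most $\log2$, and $m_i^w\le\kappa T\le C$. By Theorem 2, $\frac1n\sum_i\langle G_i,w\rangle_-\le C$. By the uniform law of large numbers, the left side is at least $c\|w\|$. So $w$ is bounded.

The flow conserves $AA^\top-B^\top B=C_0$, where $C_0=A^0A^{0\top}$. With (6), this gives $\|A_1A_1^\top-B_1^\top B_1\|\lesssim\delta^2$. Hence
$$A_1^\top A_1=(w^\top w)^{1/2}+o(1),\qquad B_1B_1^\top=(ww^\top)^{1/2}+o(1),\qquad \sigma_q(Y_1)^2=2\sigma_q(w)+o(1), \tag{8}$$
where $\sigma_q$ is the $q$-th singular value. By Theorem 2,
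$$\dot w=H^w(w^\top w)^{1/2}+(ww^\top)^{1/2}H^w+o(1).$$

Let $f_\tau(w)=\mathbb E\,\ell(\langle G,w\rangle+m(\tau,x))$, where $(G,x)$ has the law of $(G_i,x_i)$. This function is strongly convex on bounded sets, uniformly for bounded $\tau$. By (1), its minimizer is $\beta(\tau)S$. Define
$$\mathcal E(t)=f_{\kappa t}(w(t))-\min f_{\kappa t},\qquad e(t)=\big\|\big(m_i^w(t)-m(\kappa t,x_i)\big)_i\big\|_n .$$
The uniform law of large numbers gives $H^w=-\nabla f_{\kappa t}(w)+O(e)+o(1)$. The explicit time dependence of $f$ contributes $O(\kappa)=o(1)$ to $\dot{\mathcal E}$. So, whenever $\sigma_q(w)$ is bounded below by a constant,
$$\dot{\mathcal E}\le-c\,\mathcal E+Ce^2+o(1). \tag{9}$$
The next two steps establish this lower bound on $\sigma_q(w)$.

**Step 2: Linear phase.** Put
$$\vartheta(t)=\mu\int_0^tp(m_0(\kappa s))\,ds,\qquad \rho(t)=\sqrt\varepsilon\,e^{s_1\vartheta(t)} .$$
For the zero path, $m_i^0(t)=m_0(\kappa t)$, so $H^0=\dot\vartheta S+O(\delta)$. By (4), $\|H^w-H^0\|\le Cy^2$, with $y$ as in Appendix A.2. Theorem 2 now gives
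$$\|\dot Y_1-\dot\vartheta\widehat SY_1\|_F\lesssim(\delta+y^2)y .$$
Duhamel's formula, with a continuity argument for the bound $y\le C\rho$, yields
$$\|Y_1(t)-e^{\vartheta(t)\widehat S}Y_1(0)\|_F\lesssim\delta\rho(t)\qquad\text{as long as }\rho(t)\le\sqrt\delta. \tag{10}$$
This estimate uses only Assumption 1.

On $[0,2t_{\rm learn}]$ we have $\kappa t=o(1)$, so $\vartheta(t)=\mu t/2+o(L)$. Define $t_0$ by $\rho(t_0)=\alpha$. Then $t_0\le(1+o(1))L/(\mu s_1)$ and $\sqrt\varepsilon\,e^{s_q\vartheta(t_0)}=\alpha\varsigma$. By (6) and (10), $\|Y\|\le C\alpha$ on $[0,t_0]$.

**Step 3: Riccati phase.** Work on $[t_0,2t_{\rm learn}]$. The identity $\tilde y\,p(\tilde ya)=\frac12(\tilde y-\tanh\frac a2)$ and Gaussian integration by parts give
$$-\nabla f_0(w)=\tfrac\mu2S-\chi w,\qquad \chi=\tfrac14\,\mathbb E\operatorname{sech}^2\big(\langle X,w\rangle/2\big)\in(0,\tfrac14].$$
Thus $R=\frac\mu2W^*-\chi W$, up to a term $o(1)$ supported on the core and a term of norm $\lesssim\delta$.

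Let $P=YY^\top$ and $J=\operatorname{diag}(I_d,-I_k)$. Since $\widehat W=\frac12(P-JPJ)$ and $Y^\top JY=-C_0$,
$$\widehat WY=\tfrac12PY+\tfrac12\big(JYC_0Y^+\big)Y .$$
Here $Y^+$ is the pseudoinverse. From $0\prec C_0\preceq Y^\top Y$ we get $Y^+Y=I$ and $\|C_0^{1/2}Y^+\|\le1$. So the matrix in parentheses has norm $\lesssim\alpha$.

It follows that $\dot Y=(F-\chi P/2)Y$, where $F=\frac\mu2\widehat{W^*}$ up to the same two kinds of error. Hence $\dot P=FP+PF^\top-\chi P^2$. Differentiation shows that the solution of this equation is
$$P=ZN^{-1}Z^\top,\qquad \dot Z=FZ,\qquad Z(t_0)=Y(t_0),\qquad N=I+\int_{t_0}^t\chi Z^\top Z .$$
In particular, $\|P\|\le\|Z\|^2\le\exp(-L+\mu s_1t+o(L))$. With Step 2 and Theorem 2, this proves part 1.

Split $Z$ into $Z_1,Z_2$ in the same way as $Y$. Let $b$ be a unit vector in the column space of $A_1^0$, which has dimension $q$. Let $g(t)$ be the norm of the component of $Z_1b$ in the positive eigenspace of $\widehat S$. Let $h(t)$ be the norm of the vector formed by the remaining component of $Z_1b$ and by $\varsigma Z_2b$.

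By (10), (G2) and Assumption 2, $g(t_0)\ge\alpha\varsigma/2$ and $h(t_0)\le C\alpha\varsigma$. Scaling $Z_2$ by $\varsigma$ leaves the core error in $F$ unchanged, and it enlarges the other error by a factor of at most $1/\varsigma$. By Assumption 2,
$$\dot g\ge\tfrac{\mu s_q}2g-o(1)(g+h),\qquad \dot h\le o(1)(g+h).$$
So $h\le Cg$ persists, and $\dot g\ge(\mu s_q/2-o(1))g$. It follows that
$$g(t)\ge\exp\big(-L/2+\mu s_qt/2-o(L)\big)\ge1\qquad\text{for }t\ge(1+\nu/2)t_{\rm learn}.$$

For such $t$, the exponential growth gives $\int_{t_0}^tg^2\le Cg(t)^2$. The rows of $F$ outside the core have norm $\lesssim\delta$, so $\sup_{s\le t}\|Z_2(s)b\|\lesssim\alpha+\delta g(t)$. Hence $b^\top Nb\le Cg(t)^2$. For $a=Z_1b/\|Z_1b\|$, the Cauchy–Schwarz inequality gives
$$a^\top Y_1Y_1^\top a=a^\top Z_1N^{-1}Z_1^\top a\ge\frac{\|Z_1b\|^2}{b^\top Nb}\ge c .$$
These vectors $a$ fill the unit sphere of a $q$-dimensional subspace. By (8), $\sigma_q(w)\ge c$ on $[(1+\nu/2)t_{\rm learn},\,2t_{\rm learn}]$.

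**Step 4: Tracking.** On that interval, $e\le\kappa t=o(1)$. Since $t_{\rm learn}\to\infty$, inequality (9) gives $\mathcal E=o(1)$ at time $(1+\nu)t_{\rm learn}$.

Continue from there for as long as $\|w-\beta(\kappa t)S\|\le\frac12s_q\min_{[0,\kappa T]}\beta$. This condition keeps $\sigma_q(w)$ bounded below. By (9) and the equations for the memory,
$$\|w(t)-\beta(\kappa t)S\|\le C\sup_{s\le t}e(s)+o(1),\qquad \dot e\le C\kappa\big(e+\|w-\beta(\kappa t)S\|\big).$$
Since $\kappa T=O(1)$, Gronwall's inequality makes both $e$ and $\|w-\beta S\|$ of order $o(1)$. The condition therefore holds up to time $T$. With Theorem 2, this proves part 2.

The final assertions follow from $\beta>0$, $m\ge0$ and $\mathbb P(\zeta=0)=0$. ∎

### A.4 Complete Proof of Theorem 4

Let $a$ be half-normal, with density $\phi e^{-a^2/2}$ and $\phi=\sqrt{2/\pi}$. Put $\Lambda=\frac13\log(1/\eta)$, so that $\eta=e^{-3\Lambda}$ and $\theta=\Lambda e^\Lambda$. Define $F_\pm(\tau)=\mathbb E[a\,p(\zeta(\tau,\pm a))]$. The constraint in (1) reads
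$$(1-\eta)F_+=\eta F_- ,\qquad\text{and hence}\qquad F_+\le2\eta. \tag{11}$$

The functions $v_\eta(u)=\frac6\phi\int_0^uF_-(\theta s)\,ds$ are nondecreasing and 6-Lipschitz. Pass to a subsequence along which they converge locally uniformly, and call the limit $v$. We will show that $v$ solves the stated equation. Its solution is unique, so the conclusions then hold without passing to a subsequence.

Fix $u>0$. Integrating (11) gives
$$\mathbb E[a\,m(\theta u,a)]=\frac{\phi\Lambda^3}{6\theta^2}\big(v(u)+o(1)\big). \tag{12}$$

**Step 1: Memory of the correct examples.** Choose $\tilde\beta>0$ such that, for Lebesgue measure on $[0,\theta u]$,
$$|\{\beta<\tilde\beta\}|\le e^\Lambda\le|\{\beta\le\tilde\beta\}| .$$
For $a>0$ we have $\zeta\ge0$, so $\frac12e^{-\zeta}\le\partial_\tau m\le e^{-\zeta}$. Integrating the lower bound over $\{\beta\le\tilde\beta\}$ gives
$$m(\theta u,a)\ge\underline m(a):=(\Lambda-\log2-\tilde\beta a)_+ . \tag{13}$$
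Comparison with (12) shows that $\tilde\beta\ge c\theta$.

For an upper bound, let $m_1$ be the part of $m$ accumulated on $\{\beta\ge\tilde\beta\}$. Then $\partial_\tau m_1\le e^{-\tilde\beta a-m_1}$, so $m_1\le\log(1+\theta ue^{-\tilde\beta a})$. By (11), the remaining times add at most $2\eta e^\Lambda=o(\Lambda^3/\theta^2)$ to $\mathbb E[am]$.

Both $\mathbb E[a\underline m]$ and $\mathbb E[a\log(1+\theta ue^{-\tilde\beta a})]$ equal $(1+o(1))\phi\Lambda^3/(6\tilde\beta^2)$. Therefore
$$(\theta/\tilde\beta)^2\to v(u),\qquad \mathbb E\big[a\,(m(\theta u,a)-\underline m(a))\big]=o(\Lambda^3/\theta^2). \tag{14}$$

Suppose that $v(u)=0$. Then $\beta(\theta s)/\theta\to\infty$ in measure on $[0,u]$. Since $m\le\theta u$, we get $F_-(\theta s)\to\phi$ in measure, and so $v(u)=6u$. This contradiction shows that $v(u)>0$ and $\tilde\beta\asymp\theta$.

**Step 2: The current value of $\beta$.** We show that $\beta(\theta u)/\tilde\beta\to1$. Fix $\nu\in(0,1)$. All quantities in this step are evaluated at time $\theta u$.

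Suppose that $\beta\ge(1+\nu)\tilde\beta$ along a subsequence. By (13), $p(\zeta(\theta u,a))\le2e^{-\Lambda-\nu\tilde\beta a}$. So $F_+\le Ce^{-\Lambda}/\theta^2=C\eta/\Lambda^2$. On the other hand, $\zeta(\theta u,-a)\le\theta u-\beta a<0$ for all $a>C$, so $F_-\ge c$. This contradicts (11).

Suppose instead that $\beta\le(1-\nu)\tilde\beta$. By (14) and Markov's inequality, $m\le\Lambda-\tilde\beta a+\nu\Lambda/4$ on at least half of the interval $\Lambda/(2\tilde\beta)\le a\le\Lambda/\tilde\beta$. There we have $\zeta\le(1-\nu/4)\Lambda$. Hence
$$F_+\ge c(\Lambda/\theta)^2e^{-(1-\nu/4)\Lambda}=c\,\eta\,e^{\nu\Lambda/4},$$
which again contradicts (11).

Thus $\beta(\theta u)/\theta\to v(u)^{-1/2}$ for every $u>0$.

**Step 3: The flipped examples.** The function $a_*(u)=u\sqrt{v(u)}$ increases continuously and strictly from $0$ to $\infty$. For $a>0$, define $u_a$ by $a_*(u_a)=a$. If $u<u_a$, the bound $m\le\theta u$ gives
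$$\limsup\frac{\zeta(\theta u,-a)}\theta\le u-\frac a{\sqrt{v(u)}}<0 ,$$
so $p(\zeta(\theta u,-a))\to1$.

This has two consequences. First, $m(\theta u,-a)/\theta\to u$ for $u\le u_a$. Second, $\liminf F_-(\theta u)>0$ for every $u>0$, so $v$ is strictly increasing by Fatou's lemma. Since $m$ increases in time, for $u>u_a$ we obtain
$$\liminf\frac{\zeta(\theta u,-a)}\theta\ge u_a-\frac a{\sqrt{v(u)}}>u_a-\frac a{\sqrt{v(u_a)}}=0 ,$$
so $p(\zeta(\theta u,-a))\to0$.

Dominated convergence now gives
$$M_\eta(\theta u)\to\mathbb P(a<a_*(u)),\qquad F_-(\theta u)\to\mathbb E[a;\ a>a_*(u)]=\phi\,e^{-u^2v(u)/2}.$$
By the definition of $v_\eta$, it follows that $v'=6e^{-u^2v/2}$. ∎

### A.5 Complete Proofs of Propositions 5 and 6

**Proposition 5.** In part 1, $\vartheta(\tau/\kappa)\le\tau/\kappa=o(L)$. Since $\varepsilon\le\delta^2$, we have $\rho\le\varepsilon^{1/2-o(1)}\le\sqrt\delta$ up to that time. By (10), $\sup\|w\|\le C\delta$. Theorem 2 and (4) give the claim.

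In part 2, $\dot z=\mathcal X\mathcal X^*p(z)$. The Gaussian Gram matrix satisfies $\mathcal X\mathcal X^*=\frac{dk}n(I+o(1))$ in operator norm, and the signs $\tilde y_i$ do not affect this. Since $m_0'=p(m_0)$, Gronwall's inequality gives the limit of the margins.

Moreover, $W$ stays in the span of the $X_i$, which is a uniformly random subspace of dimension $n$. The projection of $W^*$ onto it has expected squared norm $n/(dk)\to0$. So the angle between $W$ and $W^*$ tends to $\pi/2$. ∎

**Proposition 6.** By Theorem 3, both vectors in part 1 are within $o(1)$ of
$$\big(\ell(\zeta(\tau_{\rm hi},x_i))-\ell(\zeta(\tau_{\rm lo},x_i))\big)_i .$$

For part 2, $d_i\le-\log2$ implies $\ell(z_i^{\rm lo})>\log2$, which means $z_i^{\rm lo}<0$. The remaining claims of part 2 follow from Theorem 3.

For part 3, the limiting discrepancy is analytic in $x$ and exceeds $-\log2$ for $x>0$. It therefore has no atom at $-\log2$, and the recall converges as $d\to\infty$. Step 3 of Appendix A.4 shows that
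$$\frac{\ell(\zeta(\theta u,-a))}{\theta}\to\Big(\frac a{\sqrt{v(u)}}-u\Big)_+ .$$
This limit is strictly decreasing in $u$ while it is positive. So the discrepancy tends to $-\infty$ for every $a>a_*(u)$, and the limiting recall is at least $1-M_*(u)-o(1)$. Part 2 and Theorem 4 give the matching upper bound. ∎
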